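\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand*{\MM}{\mathfrak{M}}
\newcommand*{\NN}{\mathfrak{N}}
\newcommand*{\Af}{\mathfrak{A}}
\newcommand*{\Bf}{\mathfrak{B}}
\newcommand*{\FO}{\mathrm{FO}}
\newcommand*{\tow}{\mathrm{tow}}
\newcommand*{\Large@X}{}
\newcommand*{\FullX}{\mathit{Full}}
\newcommand*{\CoverY}{\mathit{Cover}}
\newcommand*{\Inj}{\mathit{Inj}}
\newcommand*{\Cnt}{\mathit{Count}}

\title{Description Complexity of Unary Structures in First-Order Logic up to an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The description complexity of a finite structure is the least size of a first-order sentence that singles it out, up to isomorphism, among the structures with the same domain. Fix a unary vocabulary and a structure that realizes at least two types, and let its two most frequent types have $m+\delta$ and $m$ points, where $\delta\ge 0$. Jaakkola, Kuusisto and Vilander placed the description complexity between $3m-3$ and $\min(3m+3\delta,\,6m)+O(1)$, and conjectured that the upper bound is tight up to an additive constant. We disprove the conjecture and close the gap of a factor of two: the description complexity is $3m+O(1+\log^* m)$. We also show that the error term cannot be made constant, by proving the lower bound $3m-3+\Omega(\min(\delta,\log^*\log^* m))$. It follows that the maximum description complexity on $n$ points is $3n/2+O(\log^* n)$. We further obtain the second-order term of the expected description complexity and the exact limiting region of pairs of Shannon entropy and description complexity per point.
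\end{abstract}

\section{Introduction}

This paper is about the length of first-order descriptions of finite structures that have only unary relations. Such a structure is a table of Boolean data, and it is determined up to isomorphism by the number of points of each \emph{type}, that is, of each combination of the predicates. Describing it is therefore purely a matter of counting with equality.

The \emph{description complexity} $C(\MM)$ of a structure $\MM$ of size $n$ is the least size of a first-order sentence whose models of size $n$ are exactly the copies of $\MM$. Size counts atoms, binary connectives and quantifiers. Suppose that $\MM$ realizes at least two types. Let $m$ be the number of points of its second most frequent type, and let $m+\delta$ be that of its most frequent type. For a fixed vocabulary, Jaakkola, Kuusisto and Vilander \cite{JKV25} proved that
\begin{equation}\label{eq:old}
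3m-3\;\le\; C(\MM)\;\le\;\min(3m+3\delta,\;6m)+O(1).
\end{equation}
When $\delta\ge m$, the two sides differ by a factor of two. The factor has a plausible explanation. It costs about $3m$ to say that a type has at least $m$ points, and about $3m$ to say that it has at most $m$ points. When the most frequent type is too large to be counted cheaply, both things have to be said. It is conjectured in \cite[Section 6]{JKV25} that the upper bound in \eqref{eq:old} is tight up to an additive constant. We show that, on the contrary, both things can be said for essentially the price of one.

\subsection{Contributions}

Our main result is the following pair of bounds. There are an absolute constant $\varepsilon>0$ and a constant $c$ depending only on the vocabulary such that every unary structure realizing at least two types satisfies
\begin{equation}\label{eq:new}
3m-3+\varepsilon\min(\delta,\log^*\log^* m)\;\le\; C(\MM)\;\le\;3m+\min(3\delta,\;c\log^* m)+c .
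\end{equation}
Here $\log^*$ is the iterated logarithm, and the alternative $3\delta$ on the right is taken from \eqref{eq:old}.

The upper bound (Theorem \ref{thm:upper}) replaces the multiplicative gap of \eqref{eq:old} by an additive gap of $O(\log^* m)$, and it refutes the conjecture. For example, a structure with two types of about $n/3$ and $2n/3$ points has description complexity $n+O(\log^* n)$, whereas the conjectured value is $2n+O(1)$. The same upper bound holds for sentences of quantifier rank at most $d$, provided that $d\ge m+c(1+\log^* m)$.

The lower bound (Theorem \ref{thm:lower}) shows that the left side of \eqref{eq:old} is not tight up to a constant either. Indeed, $C(\MM)-3m$ is bounded on a class of structures if and only if $\min(m,\delta)$ is bounded on it. We do not determine the exact order of the additive term. For $\delta\ge\log^* m$ it lies between $\log^*\log^* m$ and $\log^* m$.

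We draw three consequences for a fixed vocabulary. The largest description complexity on $n$ points is $3n/2+O(\log^* n)$, where the previous upper bound was $2n+O(1)$. The expected description complexity is found up to $o(\sqrt n)$, where previously only its linear term was known. Finally, we find the exact set of limits of the pairs formed by Shannon entropy and $C(\MM)/n$.

\subsection{Related work and techniques}

The closest earlier work is \cite{JKV25}, and to our knowledge the bounds \eqref{eq:old} have not been improved before. The same authors treated graded universal modal logic in \cite{JKV23}. The lower bound in \eqref{eq:old} rests on the formula size game of Hella and V\"a\"an\"anen \cite{HV15}. Related games measure the number of quantifiers \cite{FLRV21} and the size of formulas of counting logic \cite{FT26}.

Our upper bound uses two ideas from \cite{JKV25}. The first is to let one universal variable select the type to be counted, so that all types share the same quantifiers. The second is to test whether a set has $N$ points by trying to cover it with $N-1$ variables. We also use the classical device for merging several occurrences of a subformula into one, which goes back to Ferrante and Rackoff \cite{FR79} and to Solovay; see \cite{BJ10}. Rigid trees of height about $\log^* n$ are a known source of short definitions. Pikhurko, Spencer and Verbitsky \cite{PSV06} used asymmetric trees to define $n$-vertex graphs with quantifier rank $\log^* n+O(1)$, and similar trees appear in \cite{DGKS07}. In those works the tree is part of the structure. Our structures have no edges, so we put the tree into the syntax of the formula. The main new step is that two labelled copies of a rigid forest, one chosen existentially and one universally, let us negate a long subformula without writing it a second time.

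Our lower bound starts from the connectivity argument of \cite{JKV25}. It then applies the familiar Ehrenfeucht--Fra\"iss\'e technique of repeating equivalent parts (see, e.g., \cite{Libkin04,PSV06}) to the syntax tree of a nearly optimal sentence.

The paper is arranged as follows. Section \ref{sec:prelim} fixes notation. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and the lower bound. Sections \ref{sec:expected} and \ref{sec:entropy} apply the result to random structures and to entropy, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the conventions of \cite{JKV25}. Let $\tau$ be a finite nonempty set of unary relation symbols, and let $t=2^{|\tau|}$. Formulas of $\FO[\tau]$ are built from the \textbf{atoms} $x=y$, $x\ne y$, $P(x)$ and $\neg P(x)$ by means of $\land$, $\lor$, $\exists$ and $\forall$. Any other negation abbreviates its negation normal form. The \textbf{size} of a formula is the total number of its atoms, binary connectives and quantifiers. A formula with $q$ quantifiers and $a$ atoms thus has size $q+2a-1$. Passing to prenex form preserves size. By a subformula we always mean an occurrence of one.

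A \textbf{type} is a set $\pi\subseteq\tau$, and $\pi(x)$ is the conjunction of atoms stating that $x$ satisfies exactly the predicates in $\pi$. The points satisfying it \textbf{realize} $\pi$. A model of size $n$ has domain $\{1,\dots,n\}$. A sentence \textbf{defines} a model $\MM$ of size $n$ if its models of size $n$ are exactly those isomorphic to $\MM$. The \textbf{description complexity} $C(\MM)$ is the least size of such a sentence. Similarly, $C_d(\MM)$ is the least size of a sentence of quantifier rank at most $d$ whose models of size $n$ are exactly those that agree with $\MM$ on all sentences of rank at most $d$.

We list the types realized in $\MM$ as $\pi_1,\dots,\pi_\ell$, so that their numbers of points satisfy $m_1\le\dots\le m_\ell$. If $\ell=1$, then $\forall x\,\pi_1(x)$ shows that $C(\MM)\le 2|\tau|$. If $\ell\ge2$, we put
\[
m:=m_{\ell-1},\qquad \delta:=m_\ell-m_{\ell-1}.
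\]

\begin{proposition}[{\cite[Theorems 1 and 4]{JKV25}}]\label{prop:old}
If $\ell\ge2$, then $3m-3\le C(\MM)\le\min(3m+3\delta,6m)+15|\tau|2^{|\tau|}$.
\end{proposition}

Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$. Then $\log^* x$ is the least $i\ge0$ with $\tow(i)\ge x$.

Two structures are \textbf{$r$-equivalent} if they satisfy the same sentences of quantifier rank at most $r$. Equivalently, Duplicator wins the $r$-round Ehrenfeucht--Fra\"iss\'e game on them \cite{Libkin04}. For unary structures this gives the following standard fact.

\begin{proposition}\label{prop:ef}
Let $s$ and $s'$ be assignments of the same variables in $\tau$-structures $\Af$ and $\Bf$, and suppose that they satisfy the same atoms. Suppose that for each type, the numbers of its points outside the range of $s$ and outside the range of $s'$ are equal or both at least $r$. Then $(\Af,s)$ and $(\Bf,s')$ satisfy the same formulas of quantifier rank at most $r$.
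\end{proposition}

We also use a one-sided game. Let $\overline Q\xi$ and $\overline Q\xi'$ be prenex formulas with the same prefix. In the \textbf{prefix game} on $(\Af,s)$ and $(\Bf,s')$, the variables of $\overline Q$ receive values in order. Spoiler chooses the value in $\Af$ for an existential variable and in $\Bf$ for a universal one, and Duplicator then chooses the value in the other structure. Duplicator wins if, at the end, $\xi$ is false in $\Af$ or $\xi'$ is true in $\Bf$. By induction on the prefix, if she has a winning strategy, then $(\Af,s)\vDash\overline Q\xi$ implies $(\Bf,s')\vDash\overline Q\xi'$.

\section{Upper bound formulas}\label{sec:upper}

In this section the constants hidden by $O(\cdot)$ depend only on $\tau$.

\begin{theorem}\label{thm:upper}
There is a constant $c$, depending only on $\tau$, such that every $\tau$-model $\MM$ with $\ell\ge2$ is defined by a sentence of size at most $3m+c(1+\log^* m)$ and quantifier rank at most $m+c(1+\log^* m)$.
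\end{theorem}

A budget of $3m$ pays for $m$ variables with one quantifier, one atom and one connective each. We must therefore store $m$ points in variables that essentially occur only once, and still be able to check that the points are distinct and that they exhaust a type. We arrange the variables along a forest in which every node can be recognized from the shape of the forest alone.

\subsection{Rigid forests}

A \textbf{forest of height $h$} is a finite rooted forest with roots on level $1$, all leaves on level $h$, and a colour on each leaf. A \textbf{branch} is a path $(v_1,\dots,v_h)$ from a root to a leaf, and its colour is that of $v_h$. A \textbf{homomorphism} between forests of height $h$ is a map on nodes that takes each branch, coordinatewise, to a branch of the same colour. A forest is \textbf{rigid} if its only homomorphism to itself is the identity.

\begin{lemma}\label{lem:forest}
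For every integer $N_0\ge1$ there is a rigid forest with at most four colours and height at most $\log^* N_0+1$, whose number $N$ of nodes satisfies $N_0/2<N\le N_0$, and which has at least $N/2$ leaves.
\end{lemma}
\begin{proof}
Let $\mathcal T_1$ consist of four one-node trees of different colours. Suppose that $\mathcal T_h$ has $2b_h$ members. For each $b_h$-element subset of $\mathcal T_h$, place a new root above the trees in the subset, and let $\mathcal T_{h+1}$ consist of the resulting trees. Thus $b_1=2$ and $2b_{h+1}=\binom{2b_h}{b_h}$. All members of $\mathcal T_h$ have the same number $s_h$ of nodes, where $s_1=1$ and $s_{h+1}=1+b_hs_h\le 2b_hs_h$.

The only homomorphisms between members of $\mathcal T_h$ are the identity maps. This is clear for $h=1$. A homomorphism between members of $\mathcal T_{h+1}$ maps each immediate subtree of the first into an immediate subtree of the second. By induction, the first subset of $\mathcal T_h$ is contained in the second, and the map is the identity on each subtree. The subsets have equal size, so they coincide. Consequently every nonempty subset of $\mathcal T_h$ is a rigid forest.

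Choose $h$ with $s_h\le N_0<s_{h+1}$, and take $\lfloor N_0/s_h\rfloor<2b_h$ different members of $\mathcal T_h$. Then $N_0/2<N\le N_0$. Every inner node has at least two children, so at least half of the nodes are leaves. Since $b_2=3$ and $\binom{2b}{b}\ge2^{b+1}$ for $b\ge3$, we have $b_i\ge\tow(i-1)$ for all $i$. If $h\ge2$, then $N_0\ge s_h>b_{h-1}\ge\tow(h-2)$, and so $h\le\log^* N_0+1$.
\end{proof}

\subsection{Storing points along a forest}

Fix a model $\MM$ of size $n$ with $\ell\ge2$ and $m\ge4$. Apply Lemma \ref{lem:forest} with $N_0=\lfloor m/4\rfloor$ to obtain a forest $F$ of height $h$ with $N$ nodes. Then $m/8<N\le m/4$, so the number $L:=m-2N$ satisfies $2N\le L<6N$.

We use three groups of variables. The tuples $\bar x$ and $\bar y$ contain variables $x_v$ and $y_v$ for each node $v$ of $F$, and $\bar z=(z_1,\dots,z_L)$. This makes $m$ variables in all. Distribute the variables of $\bar z$ among the leaves so that each leaf holds a tuple of at most $12$ of them. This is possible because there are at least $N/2$ leaves. Put $L_0:=N-1$, and for $1\le j<\ell$ put
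\[
L_j:=\begin{cases} m_j & \text{if } m_j\le 2N,\\ m_j-2N & \text{if } m_j>2N.\end{cases}
\]
All these numbers are at most $L$.

We refine the colouring of $F$ so that the colour $\kappa$ of a leaf determines two further things. One is the length $k_\kappa$ of its tuple of $z$-variables. The other is, for each $0\le j<\ell$, the set $I_{\kappa,j}$ of positions in this tuple that hold one of $z_1,\dots,z_{L_j}$. The forest remains rigid, and the set $K$ of colours in use has size $O(1)$.

Now consider any $\tau$-model of size $n$ and any assignment to $\bar x,\bar y,\bar z$. We use the same symbols for these variables and their values, and we call a tuple \textbf{injective} if its entries are pairwise distinct. For a branch $\beta=(v_1,\dots,v_h)$, let $x_\beta=(x_{v_1},\dots,x_{v_h})$, define $y_\beta$ likewise, and let $z_\beta$ be the tuple held by $v_h$. The assignment determines, for each $\kappa\in K$, the relations
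\[
R_\kappa:=\{(x_\beta,z_\beta)\mid \beta\text{ has colour }\kappa\},\qquad
S_\kappa:=\{y_\beta\mid \beta\text{ has colour }\kappa\}.
\]
We write auxiliary formulas over $\tau\cup\{R_\kappa,S_\kappa\mid\kappa\in K\}$, in which $\bar x,\bar y,\bar z$ are never quantified and the new symbols always have this interpretation. Such a formula is \textbf{short} if it has size $O(h)$ and contains $O(1)$ occurrences of the new symbols. It is \textbf{admissible} if it is short, no occurrence of any $R_\kappa$ is negated, and every occurrence of any $S_\kappa$ is negated. These notions will be applied to a fixed list of formulas, so all the constants depend only on $\tau$.

\begin{lemma}\label{lem:once}
For every admissible formula $\theta$ there is a formula $\theta^*\in\FO[\tau]$, of size at most $2m+O(h)$ and with $O(h)$ quantifiers, that is equivalent to $\theta$ in all models of size $n$ under all assignments.
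\end{lemma}
\begin{proof}
Take new variables $u_1,\dots,u_{h-1}$, $u^\kappa$ for $\kappa\in K$, and $w_1,\dots,w_{12}$. For a leaf $v$ of colour $\kappa$ that holds the tuple $(z_{v,1},\dots,z_{v,k_\kappa})$, let
\[
\rho_v:=\ u^\kappa=x_v\land\bigwedge_{i=1}^{k_\kappa} w_i=z_{v,i}.
\]
For an inner node $v$ on level $i$, let
\[
\rho_v:=\ u_i=x_v\land\bigvee_{v'\text{ child of }v}\rho_{v'}.
\]
Let $\rho$ be the disjunction of the formulas $\rho_v$ over all roots $v$. Define $\sigma$ in the same way, with $y_v$ in place of $x_v$ and without the atoms for $\bar z$. Then $\rho$ has $N+L$ atoms and $\sigma$ has $N$ atoms, so their total size is less than $2m$.

The statement $R_\kappa(u_1,\dots,u_{h-1},u^\kappa,w_1,\dots,w_{k_\kappa})$ holds if and only if $\rho$ holds for all values of the remaining new variables. Indeed, a branch witnessing the statement makes $\rho$ true regardless of those values. Conversely, since $n>N$, we can give each $u^\lambda$ with $\lambda\ne\kappa$ a value different from all $x_v$, and then only a branch of colour $\kappa$ can make $\rho$ true. In the same way, $\neg S_\kappa$ is obtained from $\neg\sigma$ by $O(1)$ existential quantifiers.

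Make these replacements in $\theta$, treating $\rho$ and $\neg\sigma$ for the moment as relation symbols of arity $O(h)$. Each of them occurs $O(1)$ times, and only positively. Pass to prenex form, with quantifier-free part $\psi$. Let $\rho(\bar a_1),\dots,\rho(\bar a_g)$ be the occurrences of $\rho$. Obtain $\psi'$ from $\psi$ by replacing the $i$th of them with $p_i=p_i'$, where $p_i$ and $p_i'$ are fresh variables. Then $\psi$ is equivalent to
\[
\exists p_1\exists p_1'\dots\exists p_g\exists p_g'\Big(\psi'\land\forall\bar u\,\Big(\rho(\bar u)\lor\bigwedge_{i=1}^g(p_i\ne p_i'\lor\bar u\ne\bar a_i)\Big)\Big),
\]
where $\bar u$ is the tuple of all arguments of $\rho$, and $\bar u\ne\bar a_i$ is a disjunction of inequalities. To see this, note that the second conjunct says that $p_i=p_i'$ implies $\rho(\bar a_i)$ for each $i$. The formula $\psi$ is monotone in the occurrences of $\rho$, and since $n\ge2$ the equalities $p_i=p_i'$ can be given any truth values.

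This step adds $O(gh)=O(h)$ to the size. Apply the same step to the occurrences of $\neg\sigma$ in $\psi'$. Now $\rho$ and $\neg\sigma$ occur at most once each, and writing them out gives $\theta^*$.
\end{proof}

Lemma \ref{lem:once} gives access to each stored relation in one polarity only. The next lemma supplies the other polarity, and it is the reason for having two copies of a rigid forest.

\begin{lemma}\label{lem:complement}
For every short formula $\theta$ there is an admissible formula $\theta^+$ that is equivalent to $\theta$ whenever $\bar x$ is injective and $\bar y$ is injective.
\end{lemma}
\begin{proof}
It suffices to express $\neg R_\kappa(\bar b',\bar c')$ and $S_\kappa(\bar a')$ by admissible formulas, since $\theta$ has only $O(1)$ such atoms to replace. Assume that $\bar x$ and $\bar y$ are injective; the tuple $\bar z$ is arbitrary. Consider the admissible formula
\begin{equation}\label{eq:sim}
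\forall a_1\exists b_1\dots\forall a_h\exists b_h\ \bigwedge_{\lambda\in K}\Big(\neg S_\lambda(\bar a)\lor\exists\bar c\,\big(R_\lambda(\bar b,\bar c)\land\eta_\lambda\big)\Big),
\end{equation}
where $\eta_\kappa$ is $(\bar b,\bar c)\ne(\bar b',\bar c')$ and $\eta_\lambda$ is $b_1=b_1$ for $\lambda\ne\kappa$. We claim that it holds if and only if $(\bar b',\bar c')\notin R_\kappa$.

Suppose that $(\bar b',\bar c')\notin R_\kappa$. Choose $b_i=x_v$ if $a_i=y_v$, and choose $b_i$ arbitrarily if there is no such $v$. This is well defined because $\bar y$ is injective. If $S_\lambda(\bar a)$ holds, then $\bar a=y_\beta$ for a branch $\beta$ of colour $\lambda$. Hence $\bar b=x_\beta$, and $\bar c=z_\beta$ is a witness.

Conversely, suppose that \eqref{eq:sim} holds, and fix Skolem functions for $b_1,\dots,b_h$. Let $v$ be a node with path $v_1,\dots,v_i=v$ from its root. Consider the value of $b_i$ on the input $y_{v_1},\dots,y_{v_i}$. If we extend the path to any branch $\beta$, then $\bar b=x_{\beta'}$ for a branch $\beta'$ of the same colour as $\beta$. So $b_i=x_{f(v)}$ for a node $f(v)$, which is unique because $\bar x$ is injective, and $f$ maps $\beta$ to $\beta'$. Thus $f$ is a homomorphism of $F$ to itself, and by rigidity it is the identity. Therefore the input $y_\beta$ always produces $\bar b=x_\beta$. By the injectivity of $\bar x$, the only possible witness is then $\bar c=z_\beta$. The condition $\eta_\kappa$ now gives $(x_\beta,z_\beta)\ne(\bar b',\bar c')$ for every branch $\beta$ of colour $\kappa$. This proves the claim.

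Next consider
\[
\forall b_1\exists a_1\dots\forall b_h\exists a_h\ \bigwedge_{\lambda\in K}\Big(\neg\exists\bar c\,R_\lambda(\bar b,\bar c)\lor\big(S_\lambda(\bar a)\land\eta'_\lambda\big)\Big),
\]
where $\eta'_\kappa$ is $\bar a\ne\bar a'$ and $\eta'_\lambda$ is $a_1=a_1$ for $\lambda\ne\kappa$. The same argument, with $\bar x$ and $\bar y$ exchanged, shows that this formula holds if and only if $\bar a'\notin S_\kappa$. Its negation is admissible and expresses $S_\kappa(\bar a')$.
\end{proof}

\subsection{The defining sentence}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $m<4$, Proposition \ref{prop:old} gives a sentence of size $O(1)$. So let $m\ge4$ and use the notation above. Let $X$ and $Y$ be the sets of values of $\bar x$ and $\bar y$, and let $Z_j$ be the set of values of $z_1,\dots,z_{L_j}$. Under every assignment, these sets are defined by the short formulas
\begin{align*}
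u\in X&:=\bigvee_{\kappa\in K}\exists\bar b\,\exists\bar c\,\Big(R_\kappa(\bar b,\bar c)\land\bigvee_{i\le h}u=b_i\Big),\\
u\in Y&:=\bigvee_{\kappa\in K}\exists\bar a\,\Big(S_\kappa(\bar a)\land\bigvee_{i\le h}u=a_i\Big),\\
u\in Z_j&:=\bigvee_{\kappa\in K}\exists\bar b\,\exists\bar c\,\Big(R_\kappa(\bar b,\bar c)\land\bigvee_{i\in I_{\kappa,j}}u=c_i\Big),
\end{align*}
where an empty disjunction is read as $u\ne u$. The formulas $u\in X$, $u\in Z_j$ and $u\notin Y$ are admissible.

We first force $\bar x$ and $\bar y$ to be injective. Fix a node $v_0$ and define the admissible formulas
\[
\FullX:=\exists u\,\big(u\in X\land(u\notin Y\lor u=y_{v_0})\big),\qquad
\CoverY:=\forall u\,(u\notin Y\lor u\in Z_0).
\]
If $\bar x$ is injective, then $\FullX$ holds for all $\bar y$ and $\bar z$, because $|Y\setminus\{y_{v_0}\}|<N$. If $\bar x$ is not injective, choose $y_{v_0}\notin X$ and cover $X$ with the other $N-1$ entries of $\bar y$. Then $\FullX$ fails for all $\bar z$. Since $L_0=N-1$, some choice of $\bar z$ makes $\CoverY$ true if and only if $\bar y$ is not injective. Hence, for every short $\theta$, the formula
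\begin{equation}\label{eq:frame}
\exists\bar x\,\forall\bar y\,\exists\bar z\,\big(\FullX\land(\CoverY\lor\theta^+)\big)^*
\end{equation}
holds in a model of size $n$ if and only if
\begin{equation}\label{eq:meaning}
\text{there is an injective $\bar x$ such that for all injective $\bar y$ some $\bar z$ satisfies $\theta$.}
\end{equation}
By Lemma \ref{lem:once}, the formula \eqref{eq:frame} has size at most $3m+O(h)$ and has $m+O(h)$ quantifiers.

We next choose $\theta$. Let $\Inj$ be a short formula saying that for all $\kappa,\lambda\in K$, all $(\bar b,\bar c)\in R_\kappa$ and all $(\bar b',\bar c')\in R_\lambda$, an equality $c_i=c'_{i'}$ holds only if $i=i'$ and $b_h=b_h'$. When $\bar x$ is injective, $\Inj$ says that $\bar z$ is injective. Identify each type with its set of realizing points. For $1\le j<\ell$ with $m_j\le 2N$, let
\[
\Cnt_j:=\Inj\land Z_j=\pi_j .
\]
For $1\le j<\ell$ with $m_j>2N$, let
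\begin{align*}
\Cnt_j:=\ &\Inj\ \land\ X\subseteq\pi_j\ \land\ \pi_j\not\subseteq X\cup Y\\
&\land\ \big(Y\subseteq\pi_j\setminus X\ \rightarrow\ Z_j=\pi_j\setminus(X\cup Y)\big).
\end{align*}
These formulas are short. We claim that \eqref{eq:meaning} holds for $\theta=\Cnt_j$ if and only if the model has exactly $m_j$ points of type $\pi_j$.

Note that $N,L\le n$, so any injective initial part of $\bar y$ or $\bar z$ extends to a full injective tuple. If $m_j\le2N$, the claim follows at once from $L_j=m_j$. Let $m_j>2N$, and suppose first that $|\pi_j|=m_j$. Choose an injective $\bar x$ inside $\pi_j$. For every injective $\bar y$ we have $\pi_j\not\subseteq X\cup Y$, since $|X\cup Y|\le 2N$. If $Y\subseteq\pi_j\setminus X$, then $\pi_j\setminus(X\cup Y)$ has $L_j$ points, and we list them at the start of an injective $\bar z$. Otherwise any injective $\bar z$ will do.

Conversely, let $\bar x$ witness \eqref{eq:meaning}. Then $X\subseteq\pi_j$. We must have $|\pi_j\setminus X|>N$, since otherwise an injective $\bar y$ would cover $\pi_j\setminus X$. Choose an injective $\bar y$ inside $\pi_j\setminus X$. The corresponding $\bar z$ shows that $|\pi_j|=2N+L_j=m_j$. This proves the claim.

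Finally, take a fresh variable $x_0$, and let $\Phi(x_0)$ be the formula \eqref{eq:frame} for
\[
\theta:=\pi_\ell(x_0)\lor\bigvee_{j<\ell}\big(\pi_j(x_0)\land\Cnt_j\big).
\]
The sentence
\[
\bigwedge_{j<\ell}\exists x_0\,\pi_j(x_0)\ \land\ \forall x_0\,\Phi(x_0)
\]
holds in a model of size $n$ if and only if the model realizes no type other than $\pi_1,\dots,\pi_\ell$ and has exactly $m_j$ points of type $\pi_j$ for each $j<\ell$. The number of points of type $\pi_\ell$ is then determined by $n$, so the sentence defines $\MM$. It has size at most $3m+O(h)$ and quantifier rank at most $m+O(h)$, and $h\le\log^* m+1$.
\end{proof}

\begin{corollary}\label{cor:max}
For $n\ge2$, the maximum of $C(\MM)$ over the $\tau$-models of size $n$ is $3n/2+O(\log^* n)$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}, since $m\le n/2$. For the lower bound, apply Proposition \ref{prop:old} to a model with two types of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ points.
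\end{proof}

\begin{corollary}
Let $c$ be as in Theorem \ref{thm:upper}. If $\ell\ge2$ and $d\ge m+c(1+\log^* m)$, then $C(\MM)\le C_d(\MM)\le 3m+c(1+\log^* m)$.
\end{corollary}
\begin{proof}
The sentence of Theorem \ref{thm:upper} has rank at most $d$. So the models of size $n$ that are $d$-equivalent to $\MM$ are exactly the copies of $\MM$, and this sentence defines them.
\end{proof}

\section{Lower bounds via pumping}\label{sec:lower}

We now show that an unbounded additive term is necessary. In this section the constants hidden by $O(\cdot)$ are absolute. The idea is that a sentence of size close to $3m$ must resemble the one above: it compares almost every variable just once, and with one of a few innermost variables. A very large formula of this kind is repetitive, and a repetition lets us change the number of points unnoticed.

Let $\MM$ be a model of size $n$ with $\ell\ge2$, and let
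\[
\varphi=Q_1x_1\dots Q_qx_q\,\psi
\]
be a shortest sentence defining $\MM$. We take it to be in prenex form with distinct variables, and we let $a$ be the number of its atoms. The first lemma is the argument of \cite[Theorem 4]{JKV25}. We include it because we need its two conclusions separately.

\begin{lemma}\label{lem:basic}
We have $q\ge m$ and $a\ge m-1$.
\end{lemma}
\begin{proof}
Obtain $\MM'$ from $\MM$ by changing the type of one point from $\pi_{\ell-1}$ to $\pi_\ell$. By Proposition \ref{prop:ef}, the two models are $(m-1)$-equivalent. Join two variables by an edge if they occur together in an atom of $\psi$. Suppose that every connected component of this graph has at most $m-1$ vertices. In the prefix game, Duplicator can then run a separate copy of her $(m-1)$-round strategy for each component. This preserves every atom of $\psi$, so $\MM'\vDash\varphi$, a contradiction. Hence some component has at least $m$ vertices and at least $m-1$ edges.
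\end{proof}

Put
\[
e:=C(\MM)-3m+3=(q-m)+2(a-m+1),\qquad k:=q-m.
\]
By Lemma \ref{lem:basic}, we have $0\le k\le e$ and $a\le m-1+e/2$. \emph{Until the proof of Theorem \ref{thm:lower}, we assume that $\delta\ge2e+1$.}

Write $\pi:=\pi_{\ell-1}$. For $p\ge0$, let $\NN_p$ be the structure with $p$ points of type $\pi$, with $q$ points of type $\pi_\ell$, and with $m_j$ points of type $\pi_j$ for each $j<\ell-1$. We choose the domains so that $\NN_0\subseteq\NN_1\subseteq\cdots$.

\begin{lemma}\label{lem:isolate}
We have $\NN_p\vDash\varphi$ if and only if $p=m$. Moreover, $k\ge1$.
\end{lemma}
\begin{proof}
Let $p\le m+e+1$. Move points of $\MM$ between $\pi$ and $\pi_\ell$ so that $\pi$ has $p$ points. Then $\pi_\ell$ has at least $m+\delta-e-1\ge q$ points. The resulting model has size $n$ and is $q$-equivalent to $\NN_p$, and it satisfies $\varphi$ exactly when $p=m$. For larger $p$, the structure $\NN_p$ is $q$-equivalent to $\NN_{m+e+1}$. Finally, $\NN_m$ and $\NN_{m+1}$ are $m$-equivalent and disagree on $\varphi$, so $q>m$.
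\end{proof}

For any prenex sentence $\chi=Q'_1x_1\dots Q'_qx_q\,\xi$, let $\chi_i$ be the formula left after deleting its first $i$ quantifiers.

\begin{lemma}\label{lem:critical}
Let $p<p'$, and suppose that $\NN_p\vDash\chi$ and $\NN_{p'}\nvDash\chi$. Then there are $i$ with $p\le i<q$ and an assignment $s$ of $x_1,\dots,x_i$ in $\NN_p$ such that
\begin{equation}\label{eq:critical}
(\NN_p,s)\vDash\chi_i\quad\text{and}\quad(\NN_{p'},s)\nvDash\chi_i,
\end{equation}
and the range of $s$ contains all points of type $\pi$ in $\NN_p$.
\end{lemma}
\begin{proof}
Take the largest $i$ for which some assignment $s$ in $\NN_p$ satisfies \eqref{eq:critical}. It exists because $i=0$ qualifies. We have $i<q$, since quantifier-free formulas have the same truth value in both structures. Suppose that a point $b$ of type $\pi$ in $\NN_p$ is outside the range of $s$. If $Q'_{i+1}$ is $\exists$, extend $s$ by a witness in $\NN_p$. If it is $\forall$, extend $s$ by a counterexample in $\NN_{p'}$. The counterexample can be taken in $\NN_p$, because exchanging a new point with $b$ is an automorphism of $\NN_{p'}$ that fixes the range of $s$. Either way we contradict the maximality of $i$. So $s$ covers all $p$ points, and in particular $i\ge p$.
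\end{proof}

Call the variables $x_1,\dots,x_m$ \textbf{early} and the $k$ variables $x_{m+1},\dots,x_q$ \textbf{late}. An atom of a quantifier-free formula $\xi$ is \textbf{regular} if it is an equality or inequality between a late variable and an early variable that has no other occurrence in $\xi$. A subformula is regular if all its atoms are.

\begin{lemma}\label{lem:regular}
At most $5e$ atoms of $\psi$ are not regular.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:critical} to $\varphi$ with $p=m$ and $p'=m+1$, and put $r=q-i$. Let $U$ consist of those variables among $x_1,\dots,x_i$ that share an atom with one of the late variables $x_{i+1},\dots,x_q$. An atom that contains none of $x_{i+1},\dots,x_q$ has the same truth value under $s$ in both structures. Replace each such atom of $\varphi_i$ by that value. We get a formula of rank at most $r$, with free variables in $U$, that distinguishes $(\NN_m,s)$ from $(\NN_{m+1},s)$. By Proposition \ref{prop:ef}, fewer than $r$ points of type $\pi$ in $\NN_m$ lie outside $s(U)$. Hence $|U|\ge m-r+1$.

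At most $i-m$ members of $U$ are late, so at least $m-r+1-(i-m)=m-k+1$ are early. For each early member, select one atom that compares it with a late variable. The number of unselected atoms is at most $a-(m-k+1)\le 3e/2$. A selected atom is regular unless its early variable occurs in an unselected atom, and each unselected atom contains at most two variables. So at most $9e/2$ atoms are not regular.
\end{proof}

For a regular subformula $G$, let $V(G)$ be the set of its early variables. Thus $|V(G)|$ is the number of its atoms. We associate with $G$ a structure $\Af_G$ with domain $V(G)\cup\{*\}$, a constant for $*$, and one $k$-ary relation. The relation holds of $(b_1,\dots,b_k)$ if $G$ is true when each early variable denotes itself and each $x_{m+j}$ denotes $b_j$. The element $*$ stands for all points other than the values of $V(G)$.

A \textbf{chain} in $\xi$ is a sequence $G_1,\dots,G_J$ of subformulas with the following property. Each $G_j$ is one conjunct of a subformula $G_j\land H_j$ of $\xi$, where the conjuncts may come in either order, and for $j<J$ the conjunction $G_{j+1}\land H_{j+1}$ is a subformula of $H_j$. The members of a chain are disjoint, and any subsequence of a chain is a chain.

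\begin{lemma}\label{lem:pump}
Let $\chi=Q'_1x_1\dots Q'_qx_q\,\xi$ be a prenex sentence, let $0\le p\le m$, and put $r=q-p$. Suppose that $\xi$ has a chain of $2^{r+2}$ regular subformulas whose associated structures are pairwise $r$-equivalent. Let $G$ be one of them, and let $c=|V(G)|$. If $\NN_p\vDash\chi$, then $\NN_{p+c}\vDash\chi$.
\end{lemma}
\begin{proof}
Suppose not, and take $i$ and $s$ from Lemma \ref{lem:critical} with $p'=p+c$. The formula $\chi_i$ has at most $r$ quantifiers. Call a variable \emph{private} if $s$ maps it to a point of type $\pi$ and maps no other variable to that point. The $p$ points of type $\pi$ are covered by at most $p+r$ variables, so at least $p-r$ variables are private. Hence at most $2r$ of $x_1,\dots,x_q$ are not private. Delete from the chain every member that has an early variable which is not private. This leaves a chain $G_1,\dots,G_J$ with
\[
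J\ge2^{r+2}-2r\ge2^{r+1}+r .
\]

Let $G_{J+1}$ be a copy of $G$ with fresh early variables. Extend $s$ to $s'$ by mapping these variables bijectively to the $c$ new points of $\NN_{p+c}$. Let $\xi'$ be $\xi$ with $G_J$ replaced by $G_J\land G_{J+1}$. Since $\xi$ is in negation normal form, $\xi'$ implies $\xi$. To contradict \eqref{eq:critical}, it therefore suffices to show that Duplicator wins the prefix game for the quantifiers of $\chi_i$, with $\xi$ on $(\NN_p,s)$ and $\xi'$ on $(\NN_{p+c},s')$.

\emph{The strategy.} Call the sets $B_j:=s'(V(G_j))$ \emph{blocks}, and identify $B_j$ with the subset $V(G_j)$ of $\Af_{G_j}$. The blocks are disjoint sets of points of type $\pi$. The structure $\NN_p$ contains $B_1,\dots,B_J$, and $\NN_{p+c}$ also contains $B_{J+1}$. For $g\le J+1$, let $\mu_g$ be the increasing bijection from $\{1,\dots,J\}$ to $\{1,\dots,J+1\}\setminus\{g\}$.

Duplicator answers a point outside the blocks by the same point. For moves inside the blocks she keeps a set $I$ of candidates for $g$, initially $\{r+2,\dots,J+1\}$. She maintains that for every $g\in I$, all moves made so far pair points of $B_j$ in $\NN_p$ with points of $B_{\mu_g(j)}$ in $\NN_{p+c}$.

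If Spoiler plays in $B_j$ in $\NN_p$, each candidate prescribes the partner block $B_j$ or $B_{j+1}$. If he plays in $B_j$ in $\NN_{p+c}$, she discards the candidate $j$, and each other candidate prescribes $B_j$ or $B_{j-1}$. She follows the majority and keeps only the candidates that agree with it. In each round, $|I|+1$ falls by a factor of at most two. Initially $|I|=J-r\ge2^{r+1}$, so $I$ never becomes empty. Within each pair of partner blocks, she follows a winning strategy for the $r$-round game on the associated structures. Her answers stay in the blocks because $*$ is a constant.

\emph{The final position.} Fix $g\in I$ at the end of the play. The played pairs, together with the identity map outside the blocks, form a partial bijection that preserves types. By privacy, every variable assigned by $s$ that is not in $V(G_1)\cup\dots\cup V(G_J)$ has its value outside the blocks. By regularity, the variables in $V(G_j)$ occur only in $G_j$. So every atom of $\xi$ outside the chain has the same truth value on both sides.

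The truth value of $G_j$ is found by evaluating the relation of $\Af_{G_j}$ at the values of the late variables, with all values outside $B_j$ replaced by $*$. Hence $G_j$ in $\NN_p$ has the same truth value as $G_{\mu_g(j)}$ in $\NN_{p+c}$. Moreover, all members whose blocks contain no played point have one and the same truth value, namely that of the relation at $(*,\dots,*)$. In $\NN_{p+c}$ these members include $G_g$. They also include one of $G_1,\dots,G_{r+1}$, because there were at most $r$ rounds. Since $g>r+1$, it follows that $G_g$ is not the first false member of the chain in $\NN_{p+c}$.

Fix the common truth values of the atoms outside the chain. The truth value of $\xi$ then depends only on the least $j$ for which $G_j$ is false, because the later members lie inside $H_j$. Denote this value by $T(j)\in\{0,1\}$, and let $T(J+1)$ be the value when all of $G_1,\dots,G_J$ are true. By monotonicity, $T(1)\le\dots\le T(J+1)$.

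If no member is false in $\NN_{p+c}$, then $\xi'$ has the largest value $T(J+1)$, and Duplicator wins. Otherwise let $G_{j'}$ be the first false member there, so that $\xi'$ has the value $T(\min(j',J))$. Since $j'\ne g$, we have $j'=\mu_g(j)$ for some $j\le\min(j',J)$. Then $G_j$ is false in $\NN_p$, so the value of $\xi$ is at most $T(j)\le T(\min(j',J))$. Again Duplicator wins.
\end{proof}

We apply Lemma \ref{lem:pump} once to $\varphi$ and once to $\neg\varphi$. Two regular subformulas have the same \textbf{shape} if they differ only by a renaming of early variables. Let $E_k$ be the number of $k$-equivalence classes of structures with one $k$-ary relation and one constant.

\begin{lemma}\label{lem:shape}
The syntax tree of $\psi$ has the following properties.
\begin{enumerate}
\item Every path from the root to an atom passes through at most $D:=5e+2^{k+2}E_k$ conjunctions.
\item If a subformula is a disjunction of several formulas, in any bracketing, then at most $2^{k+c+2}$ of these are regular and of any one shape with $c$ atoms.
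\end{enumerate}
\end{lemma}
\begin{proof}
For each conjunction on a path, take the conjunct that is not on the path. These formulas form a chain. By Lemma \ref{lem:regular}, at most $5e$ of them are not regular. If there were more than $D$ of them, then $2^{k+2}$ regular ones would have $k$-equivalent structures. Lemma \ref{lem:pump} with $\chi=\varphi$ and $p=m$ would give $\NN_{m+c}\vDash\varphi$ for some $c\ge1$, contrary to Lemma \ref{lem:isolate}.

For the second part, suppose that there are more than $2^{k+c+2}$ such disjuncts. Then $c\le m$, since regular atoms have distinct early variables. In $\neg\psi$ the disjunction becomes a conjunction. After reordering and rebracketing it, the negations of $2^{k+c+2}$ of these disjuncts form a chain of regular subformulas with isomorphic structures. Apply Lemma \ref{lem:pump} to this form of $\neg\varphi$, with $p=m-c$ and $r=k+c$. As $\NN_{m-c}\vDash\neg\varphi$, we get $\NN_m\vDash\neg\varphi$, again contrary to Lemma \ref{lem:isolate}.
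\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\varepsilon>0$ such that every unary model $\MM$ with $\ell\ge2$ satisfies
\[
C(\MM)\ge3m-3+\varepsilon\min(\delta,\log^*\log^* m).
\]
\end{theorem}
\begin{proof}
If $\delta\le2e$, then $e\ge\delta/2$ and we are done. Otherwise the lemmas above apply, and $1\le k\le e$. We show that $\log^*\log^* m=O(e)$.

For $d\ge0$, let $f(d)$ be the largest number of atoms in a subformula of $\psi$ that has at most $d$ conjunctions on each path. Put $f(-1)=1$. Such a subformula is a disjunction of one or more formulas, each of which is an atom or a conjunction and has at most $b:=2f(d-1)$ atoms. At most $5e$ of these disjuncts are not regular.

A shape with $c$ atoms is given by a binary tree with $c$ leaves, a connective for each inner node, and, for each leaf, a late variable, a sign and the order of the two sides. So there are at most $(32k)^c$ such shapes. By the second part of Lemma \ref{lem:shape},
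\[
f(d)\le b\Big(5e+\sum_{c=1}^b(32k)^c\,2^{k+c+2}\Big).
\]
Thus the numbers $w_d:=f(d)+e$ satisfy $w_d\le2^{O(w_{d-1}^2)}$. This bound is below $2^{2^{w_{d-1}}}$ once $w_{d-1}$ exceeds an absolute constant, and so $w_d\le\tow(2d+e+O(1))$. By the first part of Lemma \ref{lem:shape}, we have $m\le a+1\le w_D$. Therefore
\[
\log^* m\le2D+e+O(1).
\]

It remains to bound $D$. With one $k$-ary relation and one constant, there are at most $2^{(k+1)^k+(k+1)^2}$ quantifier-free types of $k$-tuples. The rank $j+1$ type of a tuple is determined by the set of rank $j$ types of its extensions by one element. So each of the $k$ quantifiers costs one exponentiation, and $E_k\le\tow(O(k))$. Hence $D\le\tow(O(e))$ and $\log^* m\le\tow(O(e))$, as required.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together with Proposition \ref{prop:old} give \eqref{eq:new}. Both additive terms in \eqref{eq:new} are bounded when $\min(m,\delta)$ is bounded, and both tend to infinity with $\min(m,\delta)$. This yields the following.

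\begin{corollary}
Fix $\tau$ and a class of $\tau$-models with $\ell\ge2$. Then $C(\MM)-3m$ is bounded on the class if and only if $\min(m,\delta)$ is bounded on it.
\end{corollary}

\section{Expected description complexity}\label{sec:expected}

From now on $\tau$ is fixed, and we put $m=0$ for a model that realizes only one type. Then $m$ is always the second largest of the $t$ type counts. By Theorem \ref{thm:upper} and Proposition \ref{prop:old},
\begin{equation}\label{eq:uniform}
|C(\MM)-3m|=O(\log^* n)
\end{equation}
uniformly over all models of size $n\ge2$.

Let $\mathbb E_n[C]$ be the average of $C(\MM)$ over the $\tau$-models of size $n$. It is shown in \cite{JKV25} that $\mathbb E_n[C]\sim3n/t$. In a random model $\delta$ is typically of order $\sqrt n$, so \eqref{eq:old} does not determine the next term. The estimate \eqref{eq:uniform} does.

\begin{theorem}
Let $\nu_t$ be the expected value of the second largest of $t$ independent standard normal variables. Then
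\[
\mathbb E_n[C]=\frac{3n}{t}+3\nu_t\sqrt{\frac nt}+o(\sqrt n).
\]
\end{theorem}
\begin{proof}
The vector of type counts of a random model is multinomial. Subtract $n/t$ from each coordinate and divide by $\sqrt{n/t}$, and call the result $W_n$. By the multivariate central limit theorem, $W_n$ converges in distribution to $(g_1-\bar g,\dots,g_t-\bar g)$, where the $g_i$ are independent standard normal variables and $\bar g$ is their average.

The second largest coordinate of a vector is a continuous function whose absolute value is at most the Euclidean norm. Since $\mathbb E\|W_n\|^2=t-1$, the second largest coordinates of the vectors $W_n$ are uniformly integrable. Their expectations therefore converge to $\nu_t-\mathbb E\bar g=\nu_t$. Thus $\mathbb E_n[m]=n/t+\nu_t\sqrt{n/t}+o(\sqrt n)$, and \eqref{eq:uniform} completes the proof.
\end{proof}

\section{Entropy and description complexity}\label{sec:entropy}

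For a probability vector, let $H(p_1,\dots,p_t)=-\sum_i p_i\log_2p_i$. The \textbf{Shannon entropy} $H_S(\MM)$ is the value of $H$ at the vector of type frequencies of $\MM$. In \cite{JKV25}, a region is given that contains all pairs of entropy and description complexity. We can now determine the limiting region exactly. For $0\le p\le1/2$, let
\begin{align*}
H_-(p)&:=H(1-p,\,p,\,0,\dots,0),\\
H_+(p)&:=\begin{cases}H\big(1-(t-1)p,\,p,\dots,p\big)&\text{if }p\le1/t,\\[2pt]
H\big(p,\,p,\,\tfrac{1-2p}{t-2},\dots,\tfrac{1-2p}{t-2}\big)&\text{if }p>1/t.\end{cases}
\end{align*}
The second case arises only when $t>2$.

\begin{theorem}
A pair $(\eta,\gamma)$ is the limit of $(H_S(\MM_i),\,C(\MM_i)/n_i)$ for some sequence of $\tau$-models $\MM_i$ of sizes $n_i\to\infty$ if and only if
\[
0\le\gamma\le3/2\qquad\text{and}\qquad H_-(\gamma/3)\le\eta\le H_+(\gamma/3).
\]
\end{theorem}
\begin{proof}
The set of probability vectors $\bar p$ with $p_1\ge\dots\ge p_t$ is compact, and each of them is a limit of sorted frequency vectors of growing models. By \eqref{eq:uniform} and the continuity of $H$, the limits in question are exactly the pairs $(H(\bar p),3p_2)$. The possible values of $p_2$ form the interval $[0,1/2]$.

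Fix $p$ in this interval, and let $\Delta_p$ be the set of sorted probability vectors with $p_2=p$. This set is convex, so $H(\Delta_p)$ is an interval. It contains the vectors that define $H_-(p)$ and $H_+(p)$. We use the fact that entropy is Schur-concave \cite{MOA11}: if $\bar p$ majorizes $\bar p'$, then $H(\bar p)\le H(\bar p')$.

The vector $(1-p,p,0,\dots,0)$ majorizes every member of $\Delta_p$. Conversely, let $\bar p\in\Delta_p$. If $p\le1/t$, then for $j\le t-1$ the last $j$ coordinates of $\bar p$ sum to at most $jp$. If $p>1/t$, then $p_1\ge p$, and for $j\le t-2$ the last $j$ coordinates sum to at most $j(1-2p)/(t-2)$. In both cases $\bar p$ majorizes the vector that defines $H_+(p)$. Hence $H(\Delta_p)=[H_-(p),H_+(p)]$.
\end{proof}

For a single predicate we have $H_-=H_+$, and this function is strictly increasing on $[0,1/2]$. In that case the entropy of a model of size $n$ determines its description complexity up to $O(\log^* n)$.

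\section{Conclusion}\label{sec:conclusion}

Over a fixed unary vocabulary, the description complexity of a structure on $n$ points is three times the number of points of its second most frequent type, up to an additive $O(\log^* n)$. The error term cannot be replaced by a constant. Thus neither of the two bounds of \cite{JKV25} is tight up to a constant, but the lower one has the correct leading term.

Two questions remain. The first is the exact order of the additive term, which for large $\delta$ we have placed only between $\log^*\log^* m$ and $\log^* m$. The second concerns bounded quantifier rank. Our sentences need rank $m+O(\log^* m)$, and we have not improved the bounds of \cite{JKV25} on $C_d$ for smaller $d$.

\end{document}
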